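# Speed Limits for the Entropy Gain of Invariant Measures in Periodic Stochastic Systems with Uncertain Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A state-dependent drift in the noise of a stochastic system displaces its invariant measure. The entropy gain is the worst ratio of the resulting relative entropy to the relative entropy rate of the noise. Vladimirov bounded this gain independently of the nominal steady-state probability flux. We determine how far a flux can reduce it, for smooth elliptic systems on the torus of dimension $n\ge3$ with prescribed diffusion matrix and nominal density. If the speed of the flux is at most $B$, the least gain is of order $1/B$, up to logarithmic factors. For infinitesimal noise drifts, the least gain is instead of order $B^{-1-1/(4n-3)}$, up to a factor $\sqrt{\ln B}$. This is $B^{-10/9}$ in three dimensions, so the first limit cannot be found by linearisation. Both lower bounds hold for every flux of speed at most $B$, also when $n=2$. The upper bounds come from explicit fluxes.

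## 1. Introduction

A stochastic model is robust in the long run if a small error in the law of its noise causes only a small error in its invariant measure. Vladimirov [1] measures both errors by relative entropy. When the noise acquires a state-dependent drift $h$, its relative entropy rate with respect to the Wiener measure is $\gamma(h)=\frac12\mathbf E(|h|^2)$, and the invariant probability density function (PDF) moves from $p_*$ to $p$. For uniformly elliptic systems in $\mathbb R^n$ with strongly log-concave $p_*$, he obtains

$$\mathbf D(p\|p_*)\le 4K\gamma(h). \tag{1}$$

The proof combines a Dirichlet form estimate, related to [2], with the logarithmic Sobolev inequality.

The coefficient $K$ depends only on the diffusion matrix and on $p_*$. The remaining part of the nominal dynamics is its steady-state probability flux $U$. It appears in [1] as an obstruction to equality: the Dirichlet form estimate can be saturated only if $p/p_*$ is a first integral of $U$. This suggests asking how small a well-chosen flux can make the best constant in (1).

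We answer this question for smooth elliptic systems on the torus, where the argument of [1] also gives a flux-independent constant. We fix the diffusion matrix and $p_*$, and allow all fluxes with $|U|/p_*\le B$, where $B\ge2$. Besides the best constant in (1), we study its small-signal version, which involves only infinitesimal noise drifts. With

$$\beta:=1+\frac1{4n-3},$$

the infima of the two gains over these fluxes satisfy the following bounds.

| | Lower bound, $n\ge2$ | Upper bound, $n\ge3$ |
|---|---|---|
| Entropy gain | $c\,B^{-1}/\ln B$ | $C\,B^{-1}\ln B$ |
| Small-signal gain | $c\,B^{-\beta}/\sqrt{\ln B}$ | $C\,B^{-\beta}$ |

Relaxation to equilibrium takes a time of at least $c/B$, because the state has to cross the torus. This does not bound the gains from below, since a rapid circulation can average out a persistent disturbance without mixing. Indeed, the second row lies below $1/B$ by a power of $B$. The first row shows that finite noise drifts remove this advantage.

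The closest earlier lower bound known to us is due to Dechant, Garnier-Brun and Sasa [3]. Their intrinsic correlation time is half the small-signal gain. They bound it below by a quantity of order $1/(1+\sigma)$, where $\sigma$ is the entropy production rate. This gives $cB^{-2}$ for both gains. We also improve their exponent of $\sigma$ for this worst-case correlation time when $n\ge2$.

In the other direction, a flux increases the Donsker–Varadhan rate function [4] and can accelerate relaxation without bound [5, 6]. The planar cellular flows of [7] have mixing time $O(B^{-2/5})$. Entropy estimates for perturbed invariant measures were derived from hypercontractivity in [8]. Our constructions use the disjoint pipe flows of [9] and the shear dispersion mechanism of [10].

Section 2 defines the gains. Sections 3 and 4 prove the first row of the table, and Sections 5 and 6 the second. Section 7 states what is left open.

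## 2. Periodic Systems with Uncertain Noise

Let the state $X$ take values in $\mathbb T^n:=\mathbb R^n/\mathbb Z^n$ and obey

$$dX_t=f(X_t)dt+g(X_t)dW_t,\qquad dW_t=h(X_t)dt+dV_t .$$

Here $V$ is a standard Wiener process, the maps $f,g,h$ are smooth, and $D:=gg^{\rm T}$ is positive definite. The invariant PDF $p=p_h$ is unique, smooth and positive. We write $p_*:=p_0$ and

$$\gamma(h):=\frac12\int p|h|^2,\qquad \mathbf D(p\|p_*):=\int p\ln\frac p{p_*},\qquad U:=p_*f-\frac12\operatorname{div}(p_*D).$$

We fix $p_*$ and $g$. The nominal drifts $f$ then correspond bijectively to the smooth divergence-free fields $U$. The *speed* of the flux is $\|U/p_*\|_\infty$.

**Definition 1.** The *entropy gain* and the *small-signal gain* are

$$\Gamma(U):=\sup_{h\not\equiv0}\frac{\mathbf D(p_h\|p_*)}{\gamma(h)},\qquad \Gamma_0(U):=\sup_{h\not\equiv0}\lim_{\epsilon\to0}\frac{\mathbf D(p_{\epsilon h}\|p_*)}{\gamma(\epsilon h)}\le\Gamma(U).$$

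By Moser's theorem [11], a diffeomorphism of $\mathbb T^n$ carries $p_*$ to the uniform PDF. It preserves the form of the system and both gains, and changes speeds by a bounded factor. **We therefore assume $p_*\equiv1$.** The positive constants $c,C$ depend only on $n$ and the fixed data, and may change from line to line.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the $L^2$ inner product and norm, $\|\cdot\|_r$ for the $L^r$ norm, and $|E|$ for volume. The nominal generator and its Dirichlet form are

$$\mathcal Lv=\frac12\operatorname{div}(D\nabla v)+U^{\rm T}\nabla v,\qquad \mathcal E(v):=-\langle v,\mathcal Lv\rangle=\frac12\|g^{\rm T}\nabla v\|^2 .$$

Let $R_\lambda:=(\lambda-\mathcal L)^{-1}=\int_0^\infty e^{-\lambda t}e^{t\mathcal L}dt$ for $\lambda>0$. Both $\lambda R_\lambda$ and its adjoint are Markov operators. We need two time scales,

$$\tau:=\sup_v\frac{\mathcal E(v)}{\|\mathcal Lv\|^2}\ \le\ T:=\sup_v\frac{\|v\|}{\|\mathcal Lv\|}, \tag{2}$$

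where $v\in H^2$ is nonzero and has zero mean. The first is the intrinsic correlation time of [3]. The second is the reciprocal of the singular value gap, cf. [12].

**Lemma 1.** *The field $\xi:=\frac12D\nabla\ln p-gh$ satisfies*

$$\operatorname{div}(pU)=\operatorname{div}(p\xi),\qquad \int\big(|\nabla\sqrt p|^2+p|\xi|^2\big)\le C\gamma(h). \tag{3}$$

*Moreover, $\Gamma_0(U)=2\tau$.*

**Proof.** The identity in (3) is the stationary Fokker–Planck–Kolmogorov equation. Testing it with $\ln p$ gives $\int p|\psi|^2=2\int p\,h^{\rm T}\psi$ for $\psi:=g^{\rm T}\nabla\ln p$. Hence $\int p|\psi|^2\le8\gamma(h)$. This is the Dirichlet form estimate of [1], and it implies the inequality in (3).

By perturbation of the simple eigenvalue zero, $p_{\epsilon h}=1+\epsilon u+O(\epsilon^2)$ in $C^1$, where

$$\mathcal L^\dagger u=\operatorname{div}(gh),\qquad \int u=0. \tag{4}$$

The limit in Definition 1 is therefore $\|u\|^2/\|h\|^2$. Since $\langle u,\mathcal Lv\rangle=-\int h^{\rm T}g^{\rm T}\nabla v$, duality gives

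$$\sup_h\frac{\|u\|^2}{\|h\|^2}=\sup_v\frac{\|g^{\rm T}\nabla v\|^2}{\|\mathcal Lv\|^2}=2\tau. \qquad\blacksquare$$

The logarithmic Sobolev inequality on the torus and (3) give $\Gamma(U)\le C$, the periodic form of (1). A fixed test function in (2) gives $\Gamma(U)\ge cB^{-2}$ whenever $\|U\|_\infty\le B$ and $B\ge2$.

## 3. Entropy Gain Lower Bound

**Theorem 1.** *Let $n\ge2$, $B\ge2$ and $\|U\|_\infty\le B$. Then*

$$\Gamma(U)\ge\frac c{B\ln B}.$$

The idea is that a smaller gain forces every closed route which the noise can sustain cheaply to fill the torus evenly. We construct one such route and show that few of its parts can be bypassed. Two small cubes must then disconnect the torus, which is impossible.

It suffices to treat large $B$. Put $t:=c_0/(B\ln B)$ and suppose that $\Gamma(U)\le t$. By Pinsker's inequality,

$$\|p_h-1\|_1^2\le2t\gamma(h)\quad\text{for all }h. \tag{5}$$

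We will contradict (5). The parameters are chosen in this order: a small absolute constant $a\in(0,\frac1{100})$, then a small $c_0$, then a large $B$. The constants $c,C$ in the argument do not depend on $a$ or $c_0$. We may assume $t\ge B^{-2}$.

Partition the torus into $S=\epsilon^{-n}$ cubic *cells* of side $\epsilon:=1/\lceil B^2\rceil$. Let $d$ be the sup-distance between their centres. Consider the Markov chain on cells with the doubly stochastic matrix

$$P(x,y):=S\langle1_x,t^{-1}R_{1/t}1_y\rangle .$$

One step runs the nominal diffusion for an exponential time of mean $t$, starting uniformly in the cell.

We need two estimates for this chain. First, after rescaling space by $\epsilon$, the drift is bounded independently of $B$. Aronson's Gaussian lower bound [13] then shows that the transition density is at least $c\epsilon^{-n}$ at sup-distances up to $2\epsilon$ and times in $[\epsilon^2,2\epsilon^2]$. Hence

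$$P(x,y)\ge c\epsilon^2/t\ge1/S\quad\text{if }x,y\text{ touch or coincide.} \tag{6}$$

In particular, the chain is irreducible.

Second, the drift is at most $B+C$ in size, and $Bt\ge\sqrt t\ge\epsilon$. The exponential martingale estimate therefore gives $\sum_yP(x,y)e^{d(x,y)/(CBt)}\le C$. Put

$$q:=\lceil70a^{-2}\ln S\rceil,\qquad \varrho:=C_1qBt,$$

with a sufficiently large constant $C_1$. By Markov's inequality, for every starting cell,

$$\mathbf P(\text{the first }q\text{ steps cover a total distance greater than }\varrho)\le e^{-q}\le S^{-70}. \tag{7}$$

Also $\epsilon\le\varrho\le Cc_0/a^2$, so the choice of $c_0$ makes $\varrho$ as small as we wish.

A path $(z_0,\dots,z_r)$, with $r\ge0$, has *duration* $r$ and *weight* $\prod_iP(z_{i-1},z_i)$. Its *time in* a set of cells $\Omega$ is $\sum_{i=1}^r1_\Omega(z_i)$.

**Definition 2.** A *link* from $x$ to $y$ is a finite set of paths from $x$ to $y$ of total weight at least $S^{-6}$. Its duration and its time in $\Omega$ are the weighted averages over its paths. A *circuit* is a closed sequence of $L\ge1$ consecutive links of total duration at least $qL/10$.

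**Lemma 2.** *Under (5), the fraction of its duration that a circuit spends in any set of cells $\Omega$ differs from $|\Omega|$ by at most $6a$.*

**Proof.** We use the principal eigenvalue argument of Donsker and Varadhan [14]. For smooth $0\le\chi\le1$, let $\phi>0$ be the principal eigenfunction,

$$\mathcal L\phi+(a/t)\chi\phi=\Lambda\phi,\qquad 0\le\Lambda\le a/t.$$

Take $h:=g^{\rm T}\nabla\ln\phi$. The perturbed generator maps $\ln\phi$ to $\Lambda-(a/t)\chi+\frac12|h|^2$. Averaging over $p_h$ and using (5) gives

$$t\Lambda=a\int\chi p_h-t\gamma(h)\le a\int\chi+a^2 .$$

Since $\phi=t^{-1}R_{1/t}\big((1+a\chi-t\Lambda)\phi\big)$, it follows that

$$\phi\ge t^{-1}R_{1/t}\big(e^{a(\chi-\int\chi)-3a^2}\phi\big). \tag{8}$$

In the variable $Bx$, the eigenvalue equation has uniformly bounded coefficients and a uniformly elliptic, uniformly Lipschitz leading part. Harnack's inequality and the interior $W^{2,r}$ estimates [15] give $|\nabla\ln\phi|\le CB$, uniformly in $\chi$. By the Arzelà–Ascoli theorem, a positive function satisfying this bound and (8) also exists for $\chi=1_\Omega$.

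This function varies on each cell by a factor of at most $e^{C/B}\le e^{a^2}$. Its cell averages, denoted by $\phi(x)$, therefore satisfy

$$\sum_yP(x,y)e^{a(1_\Omega(y)-|\Omega|)-4a^2}\phi(y)\le\phi(x).$$

Iterate this $r$ times, multiply by $e^{-a^2r}$, and sum over $r\ge0$, using $\sum_re^{-a^2r}\le S$. Keep only the paths of a given link from $x$ to $y$. If this link has duration $r'$ and time $r'_\Omega$ in $\Omega$, Jensen's inequality yields

$$ar'_\Omega-(a|\Omega|+5a^2)r'\le7\ln S+\ln\phi(x)-\ln\phi(y).$$

The terms with $\phi$ cancel around a circuit. The fraction in question is thus at most

$$|\Omega|+5a+\frac{70\ln S}{aq}\le|\Omega|+6a.$$

The same bound for the complement of $\Omega$ completes the proof. $\blacksquare$

**Lemma 3.** *There is a circuit with links from $x_j$ to $x_{j+1}$, $j\in\mathbb Z_J$, $J\ge3$, such that the sets $G_j$ of cells visited by these links have the following properties.*

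1. *All links have duration at most $q$, and all but two have duration exactly $q$.*
2. *Each $G_j$ has diameter at most $2\varrho$, and it meets $G_i$ only if $i\in\{j-1,j,j+1\}$.*
3. *For every $z\in G_j$, there are links from $x_j$ to $z$ and from $z$ to $x_{j+1}$ which stay in $G_j$ and have duration at most $q$.*

**Proof.** Consider a set of paths with common endpoints, common duration at most $q$, and total weight at least $\omega$. To *prune* it, repeatedly delete all paths through any time–cell pair which carries a positive weight less than $\omega/S^2$. The total loss is at most $(q+1)\omega/S\le\omega/2$. At each surviving pair, the set of initial segments and the set of final segments both have weight at least $\omega/S^2$.

Start from any cell $x_0$. Given $x_j$, use (7) to choose $x_{j+1}$ such that the $q$-step paths from $x_j$ to $x_{j+1}$ covering a distance at most $\varrho$ have weight at least $S^{-2}$. Prune them with $\omega=S^{-2}$, and let $G_j$ be the set of cells still visited.

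There are finitely many cells, so $G_i\cap G_j\ne\emptyset$ for some $j-i\ge2$. Take such a pair with the least difference, renumber it as $0,J-1$, and choose $z_*\in G_0\cap G_{J-1}$.

Replace the first link by its final segments from a surviving pair with cell $z_*$. Replace the last link by its initial segments up to such a pair. Prune both with $\omega=S^{-4}$, shrink $G_0,G_{J-1}$ accordingly, and reset $x_0=x_J=z_*$. The total duration is at least $(J-2)q\ge Jq/3$, so this is a circuit. Properties 1–3 follow from the construction. $\blacksquare$

**Proof of Theorem 1.** Call the circuit of Lemma 3 the *base circuit*, and let $G:=\bigcup_jG_j$. By Lemma 2, $|G^c|\le6a$. Hence $J\ge\frac12(3\varrho)^{-n}$, which is large.

*Step 1: bypasses.* For a cell $z\notin G$, let $z^+$ be a most likely first entrance cell of $G$ for the chain started at $z$. The corresponding paths have weight at least $1/S$, so finitely many of them form a link from $z$ to $z^+$. The same construction for the stochastic matrix $P^{\rm T}$ gives a link from some $z^-\in G$ to $z$. These links meet $G$ only at the endpoints $z^\pm$. For $z\in G$, put $z^\pm:=z$ and use paths of duration zero. Choose indices with $z^-\in G_{i(z)}$ and $z^+\in G_{j(z)}$.

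Let $z,z'$ touch or coincide, and write $i=i(z)$, $j=j(z')$. By (6) and Lemma 3, there is a sequence of eight links

$$x_i\to z^-\to z\to z'\to z'^+\to x_{j+1}\to x_{j+2}\to x_{j+3}\to x_{j+4}.$$

Its duration is at least $q$, and its time in $G$ is at most $6q$. It stays in $G^c\cup G_i\cup G_j\cup\dots\cup G_{j+3}$.

This *bypass* can replace the base links indexed by the arc $I(z,z')\subset\mathbb Z_J$ which runs forward from $i$ to $j+3$ and has between $1$ and $J$ elements. Replacing any family of disjoint arcs by their bypasses produces another circuit.

*Step 2: few indices can be bypassed substantially.* Call $z$ *remote* if $d(z,z^+)>\varrho$. Consider two families of arcs:

- the arcs $I(z,z')$ with at least 20 elements;
- the arcs $I(z,z)$ with fewer than 20 elements and with $z$ remote.

By selecting the longest available arc first, each family has a disjoint subfamily covering at least a third of its union.

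Insert the bypasses of such a subfamily of the first family. Call an index of a selected arc *inner* if it is not among the first two or the last five. At least half of the indices of each selected arc are inner. By property 2, the new circuit never visits the union of the sets $G_l$ with inner $l$. Lemma 2, applied to both circuits, shows that the base circuit spends a fraction at most $12a$ there. So there are at most $12aJ+2$ inner indices.

Now insert instead the bypasses of a disjoint subfamily of the second family, with $\nu$ members. If $z$ is remote, (7) shows that at least half of the weight of the link from $z$ to $z^+$ lies on paths of duration greater than $q$. The new circuit thus spends a time at least $\nu q/2$ outside $G$, and at most $7Jq$ in $G$. By Lemma 2, the fraction outside $G$ is at most $12a$. Hence $\nu\le336aJ$.

The two families together therefore cover at most $C_2(aJ+1)$ indices, with an absolute constant $C_2$. Call an index a *gate* if its distance from every covered index exceeds 20. For small $a$ and large $J$, at least $4J/5$ indices are gates. Choose gates $\alpha,\alpha'$ such that both components of $\mathbb Z_J\setminus\{\alpha,\alpha'\}$ have at least $J/3$ elements.

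*Step 3: the gates disconnect the torus.* Suppose that $I(z,z')$ contains $\alpha$. It then has fewer than 20 elements, so its last index $j(z')+3$ is within distance 20 of $\alpha$ and is not covered. This index belongs to $I(z',z')$, so $z'$ is not remote. By property 2, $d(z',x_\alpha)\le50\varrho$. The same argument applies to $\alpha'$.

Remove all cells within distance $50\varrho$ of $x_\alpha$ or $x_{\alpha'}$. If $z,z'$ are touching cells which remain, then the arcs

$$I(z,z),\qquad I(z,z'),\qquad I(z',z')$$

avoid both gates. The first two share their first index, and the last two share their last index. All three thus lie in the same component of $\mathbb Z_J\setminus\{\alpha,\alpha'\}$.

Since $n\ge2$, the complement of two small cubes in the torus is connected. Hence one component contains $I(z,z)$, and in particular $i(z)$, for every remaining cell $z$.

If $l$ lies in the other component and $z\in G_l$, then $i(z)\in\{l-1,l,l+1\}$, so $z$ has been removed. The base circuit therefore spends at least a quarter of its duration in the removed set. Lemma 2 gives

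$$\tfrac14\le2(101\varrho)^n+6a,$$

which is false for small $c_0$. $\blacksquare$

Only (5) was used. For large $B$, the same limit therefore applies to the $L^1$ estimate which follows from (1) by Pinsker's inequality.

## 4. Lower Bound Achievability

Let $n\ge3$. The $n$ lines $\{y:y_l=i/(n+1)\text{ for all }l\ne i\}$, $i=1,\dots,n$, are disjoint modulo $\mathbb Z^n$. Following [9], choose nonzero smooth $\mathbb Z^n$-periodic functions $w_i$ with disjoint supports in thin tubes around these lines. We require that $w_i$ is independent of $y_i$, that it vanishes near the planes $y_l\in\mathbb Z$ for $l\ne i$, and that $w:=(w_1,\dots,w_n)$ has mean $e_1$. Then $\operatorname{div}w=0$.

**Lemma 4.** *Let $Q$ be a box composed of cubes of the grid $N^{-1}\mathbb Z^n$, with at most $B/N$ cubes along each edge. Suppose that $U(y)=Bw(Ny)$ and $\operatorname{div}(pU)=\operatorname{div}(p\xi)$ on $Q$, where $p>0$ and $\xi$ are smooth. Then*

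$$\min_{b\in\mathbb R}\int_Q(\sqrt p-b)^2\le\frac C{N^2}\int_Q\big(|\nabla\sqrt p|^2+p|\xi|^2\big). \tag{9}$$

**Proof.** Put $s:=\sqrt p$. We first prove (9) for one row of cubes $Y_1,\dots,Y_L$ in direction $i$. Let $\mu$ and $e$ be the integrals of $p$ and of $|\nabla s|^2+p|\xi|^2$ over the row. Set

$$A_l:=\int_{Y_l}p(y)w_i(Ny)^2dy\Big/\int_{[0,1]^n}w_i^2 .$$

Test the equation with $\varphi(y):=w_i(Ny)\theta(y_i)$ on $Y_l\cup Y_{l+1}$, extended by zero, where $\theta$ is the tent function with slopes $\pm1$. Then $|\nabla\varphi|\le C$. Disjointness of the supports gives $U^{\rm T}\nabla\varphi=Bw_i(Ny)^2\theta'$. Hence

$$B|A_l-A_{l+1}|\le C\int_{Y_l\cup Y_{l+1}}p|\xi|,$$

and summation gives

$$\max_lA_l-\min_lA_l\le CB^{-1}\sqrt{\mu e}. \tag{10}$$

Let $\tilde s:=N^{n/2}\sqrt{A_l}$ on $Y_l$. This is a quadratic mean of $s$ with a bounded weight. The Poincaré inequality on each cube therefore gives $\int(s-\tilde s)^2\le Ce/N^2$ over the row. In particular, $\mu\le2\sum_lA_l+C_3e/N^2$ for a constant $C_3$.

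If $\mu\le2C_3e/N^2$, then (9) holds on the row with $b=0$. Otherwise $A_*:=\max_lA_l\ge\mu/(4L)$, and (10) gives

$$\sum_l\big(\sqrt{A_l}-\sqrt{A_*}\big)^2\le\frac{CL\mu e}{B^2A_*}\le\frac{CL^2e}{B^2}\le\frac{Ce}{N^2}.$$

So (9) holds on every row.

Let $\bar s$ be the step function formed by the cube averages of $s$. By Jensen's inequality, its variance on each row obeys the same bound. On a product set, the variance is at most the sum of the mean conditional variances in the coordinate directions. Summing over all rows therefore bounds the variance of $\bar s$ on $Q$. The Poincaré inequality for $s-\bar s$ completes the proof. $\blacksquare$

**Theorem 2.** *Let $n\ge3$. For every $B\ge2$, there is a smooth flux with $\|U\|_\infty\le B$ and $\Gamma(U)\le CB^{-1}\ln B$.*

**Proof.** Take $U(x):=N^2w(Nx)$ with an integer $N\ge2$, and put $s_0:=\sqrt p-\int\sqrt p$. By (3) and Lemma 4 on the unit cube,

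$$\|s_0\|^2\le CN^{-2}\gamma(h),\qquad \|\nabla s_0\|^2\le C\gamma(h).$$

We may assume $s_0\not\equiv0$. Rothaus' lemma [16, Lemma 5.1.4] gives the first inequality below. The second follows from Jensen's and Sobolev's inequalities:

$$\mathbf D(p\|1)\le2\|s_0\|^2+\int s_0^2\ln\frac{s_0^2}{\|s_0\|^2}\le\|s_0\|^2\Big(2+\frac n2\ln\frac{C\|\nabla s_0\|^2}{\|s_0\|^2}\Big).$$

Since $\ln y\le2\ln N+y/N^2$, this is at most $CN^{-2}\gamma(h)\ln N$. Choose the largest $N$ with $N^2\|w\|_\infty\le B$. For bounded $B$, take $U=0$. $\blacksquare$

## 5. Small-Signal Gain Lower Bound

We now bound $\tau$ by proving two opposing inequalities for the time scale $T$ in (2). Both rest on the following consequence of the positivity of the resolvent.

**Lemma 5.** *If $u\in L^2$ is nonnegative and $\lambda\ge1/(8T)$, then*

$$\langle u,R_\lambda u\rangle\le16T\|u\|_1^2+2\tau\|u\|^2 .$$

**Proof.** Since $u\ge0$, the function $Z(\lambda):=\langle u,R_\lambda u\rangle$ is nonincreasing. With $v_\lambda:=R_\lambda(u-\int u)$,

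$$Z(\lambda)=\lambda^{-1}\|u\|_1^2+\lambda\|v_\lambda\|^2+\mathcal E(v_\lambda).$$

The inequality $\|\mathcal Lv\|\le\|(\lambda-\mathcal L)v\|$ shows that $\mathcal E(v_\lambda)\le\tau\|u\|^2$. It also shows that $R_\lambda$ has norm at most $T$ on functions of zero mean.

Put $\mu:=1/T$ and $\lambda_0:=\mu/8$. The resolvent identity gives $\|v_{\lambda_0}\|\le2\|v_\mu\|$. Therefore

$$\lambda_0\|v_{\lambda_0}\|^2\le\tfrac12\mu\|v_\mu\|^2\le\tfrac12Z(\mu)\le\tfrac12Z(\lambda_0).$$

Thus $\frac12Z(\lambda_0)\le8T\|u\|_1^2+\tau\|u\|^2$. Monotonicity of $Z$ finishes the proof. $\blacksquare$

**Definition 3.** A smooth function $u\not\equiv0$ with $0\le u\le1$ is *slow* if $\mathcal Lu=F_1+F_2$ with

$$\tau\|F_1\|_1+\tau^2\|F_2\|^2\le2^{-10}\|u\|^2 .$$

**Lemma 6.** *If $u$ is slow, then $|\{u>0\}|\ge\tau/(8T)$.*

**Proof.** Take $\lambda:=1/(8\tau)$. Since $\lambda R_\lambda^\dagger$ contracts $L^\infty$ and $L^2$,

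$$\|u\|^2-\lambda\langle u,R_\lambda u\rangle=-\langle R_\lambda^\dagger u,\mathcal Lu\rangle\le8\tau\big(\|F_1\|_1+\|u\|\|F_2\|\big)\le\tfrac12\|u\|^2 .$$

So $\langle u,R_\lambda u\rangle\ge4\tau\|u\|^2$. Lemma 5 then gives

$$\tau\|u\|^2\le8T\|u\|_1^2\le8T|\{u>0\}|\,\|u\|^2. \qquad\blacksquare$$

**Lemma 7.** *Let $k\ge1$ be an integer, let $\|U\|_{2k}\le B$, and put $\delta:=\tau B+\sqrt\tau$. Then*

$$\tau\le C\delta^nT. \tag{11}$$

*If also $T\ge16\tau$, then for every $\ell\in[k\delta,\frac13]$ with $1/\ell$ an integer,*

$$T\le C\sqrt\tau\,\big(\ell^{n-1}+(Ck\delta/\ell)^k\big). \tag{12}$$

*The constants do not depend on $k$.*

**Proof.** For $\ell$ as in the statement, partition the torus into cubes $Q_i$ of side $\ell$. Let $Q_i^+$ be the concentric cubes of side $3\ell$. Choose smooth $[0,1]$-valued cutoffs equal to 1 on $Q_i$ and supported in $Q_i^+$, with first and second derivatives bounded by $C/\ell$ and $C/\ell^2$. Let $\eta_i$ be their $2k$-th powers. Since $\ell\ge k\sqrt\tau$, on $Q_i^+$ we have

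$$\tau|\nabla\eta_i|^2\le C,\qquad \tau|\mathcal L\eta_i|\le C\omega\,\eta_i^{1-1/k},\qquad \omega:=k(\tau|U|+\sqrt\tau)/\ell . \tag{13}$$

Note that $\|\omega\|_{2k}\le k\delta/\ell$.

To prove (11), we may take $k=1$. We may also assume that $\delta$ is small, because $\tau\le T$. By (13), $\sum_i\tau^2\|\mathcal L\eta_i\|^2\le C\delta^2/\ell^2$, while $\sum_i\|\eta_i\|^2\ge1$. If $\ell$ is comparable to a sufficiently large constant multiple of $\delta$, some $\eta_i$ is slow. Lemma 6 gives (11).

To prove (12), choose $v$ of zero mean with $\|\mathcal Lv\|=1$ and $\|v\|=T$. It exists because $\mathcal L^{-1}$ is compact, and it is smooth by elliptic regularity. By (2), $\|\nabla v\|^2\le C\tau$.

*Step 1: $v$ is not concentrated.* For $\lambda:=2/T$,

$$\lambda\langle v,R_\lambda v\rangle=T^2+\langle v,R_\lambda\mathcal Lv\rangle\ge T^2/2.$$

By positivity and Lemma 5,

$$T^3/4\le\langle|v|,R_\lambda|v|\rangle\le16T\|v\|_1^2+2\tau T^2 .$$

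Since $T\ge16\tau$, this implies

$$\|v\|_1\ge T/12. \tag{14}$$

*Step 2: localisation in space and in the values of $v$.* Fix $\zeta>0$. Let $I_j:=[j\zeta,(j+1)\zeta)$, and let $I_j^+$ be the concentric interval of length $3\zeta$. Choose smooth $[0,1]$-valued cutoffs $\chi_j$, equal to 1 on $I_j$ and supported in $I_j^+$, with $|\chi_j'|\le C/\zeta$ and $|\chi_j''|\le C/\zeta^2$. Put

$$u_{ij}:=\eta_i\chi_j(v),\qquad E_{ij}:=Q_i\cap\{v\in I_j\},\qquad E_{ij}^+:=Q_i^+\cap\{v\in I_j^+\}.$$

The sets $E_{ij}^+$ have bounded overlap. By Lemma 6, at most $CT/\tau$ of the functions $u_{ij}$ are slow.

Write $\mathcal Lu_{ij}=F_1+F_2$, where

$$F_1:=\tfrac12\eta_i\chi_j''(v)|g^{\rm T}\nabla v|^2,$$

$$F_2:=\chi_j'(v)\big(\eta_i\mathcal Lv+\nabla\eta_i^{\rm T}D\nabla v\big)+\chi_j(v)\mathcal L\eta_i .$$

Separating the cases $C\omega\le2^{-7}\eta_i^{1/k}$ and $C\omega>2^{-7}\eta_i^{1/k}$ in (13) gives $\tau|\mathcal L\eta_i|\le2^{-7}\eta_i+(C\omega)^k$, with a larger $C$. Consequently,

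$$\tau\|F_1\|_1+\tau^2\|F_2\|^2\le2^{-12}\|u_{ij}\|^2+C\int_{E_{ij}^+}\rho,$$

where

$$\rho:=\zeta^{-2}\big(\tau|\nabla v|^2+\tau^2|\mathcal Lv|^2\big)+(C\omega)^{2k}.$$

If $u_{ij}$ is not slow, it follows that $|E_{ij}|\le\|u_{ij}\|^2\le C\int_{E_{ij}^+}\rho$. Let $\Omega$ be the union of these sets $E_{ij}$. Then $|\Omega|\le C\int\rho$, and the Cauchy–Schwarz inequality gives

$$\int_\Omega|\nabla v|\le C\sqrt\tau\,\big(\tau/\zeta+(Ck\delta/\ell)^k\big). \tag{15}$$

*Step 3: isoperimetry.* Let $\nu_j$ be the number of $i$ for which $u_{ij}$ is slow. For a regular value $b\in I_j$, remove the corresponding $\nu_j$ cubes $Q_i$ from $\{v>b\}$. The removed volume is at most $\nu_j\ell^n$. The remaining set has perimeter at most

$$\mathcal H^{n-1}(\{v=b\}\cap\Omega)+2n\nu_j\ell^{n-1}.$$

The isoperimetric inequality $\|1_E-|E|\|_1\le C\operatorname{Per}(E)$ on the torus therefore gives

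$$\big\|1_{\{v>b\}}-|\{v>b\}|\big\|_1\le C\big(\mathcal H^{n-1}(\{v=b\}\cap\Omega)+\nu_j\ell^{n-1}\big).$$

Since $v$ has zero mean, it is the integral over $b$ of the function inside this norm. The coarea formula and $\sum_j\nu_j\le CT/\tau$ yield

$$\|v\|_1\le C\int_\Omega|\nabla v|+C\zeta\ell^{n-1}T/\tau .$$

Choose $\zeta:=c\tau\ell^{1-n}$ so that the last term is at most $T/24$. Then (14) and (15) give (12). $\blacksquare$

**Theorem 3.** *Let $n\ge2$ and $B\ge2$. If $\|U\|_\infty\le B$, then*

$$\Gamma_0(U)\ge cB^{-\beta}/\sqrt{\ln B}. \tag{16}$$

*Under the weaker assumption $\|U\|_2\le B$,*

$$\Gamma_0(U)\ge cB^{-1-n/(2n^2+n-2)}. \tag{17}$$

**Proof.** Let $\delta:=\tau B+\sqrt\tau$, and let $\delta_0$ be a small constant. If $\delta>\delta_0$, then $\tau\ge c/B$ and both bounds hold. Otherwise, (11) gives $T\ge16\tau$.

Suppose $\|U\|_\infty\le B$. Take $k:=\lceil(n-1)\ln(1/\delta)\rceil$. Choose $\ell$ comparable to $k\delta$ and large enough that $(Ck\delta/\ell)^k\le e^{-k}$ in (12). Combining (11) and (12) gives

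$$\sqrt\tau\le C\delta^{2n-1}\big(\ln(1/\delta)\big)^{n-1}.$$

For small $\delta_0$, this forces $\sqrt\tau\le\delta/2$. Hence $\sqrt\tau\le\tau B$, and so $1/B\le\delta\le2\tau B$. It follows that $\sqrt\tau\le C(\tau B)^{2n-1}(\ln B)^{n-1}$, that is,

$$\tau\ge cB^{-\beta}(\ln B)^{-(2n-2)/(4n-3)}.$$

This implies (16).

For (17), take $k=1$ and $\ell$ comparable to $\delta^{1/n}$. Then $\sqrt\tau\le C\delta^{n+1-1/n}$. Again $\delta\le2\tau B$, and solving for $\tau$ gives (17). $\blacksquare$

## 6. Helical Flux Example

The following flux attains the exponent in (16). The torus is filled by a single thin closed tube. The flux runs along the tube and stirs each section of it, but never crosses its wall.

**Theorem 4.** *Let $n\ge3$. For every $B\ge2$, there is a smooth flux with $\|U\|_\infty\le B$ and $\Gamma_0(U)\le CB^{-\beta}$.*

**Proof.** For an integer $M\ge5$, put

$$\delta:=1/M,\qquad N:=M^{2n-1},\qquad B:=N^2\delta=M^{4n-3}.$$

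Then $N^{-2}=B^{-\beta}$. Consecutive values of $B$ have bounded ratio, and $U=0$ deals with bounded speeds. It therefore suffices to construct $U$ with $\|U\|_\infty\le CB$ and $\Gamma_0(U)\le CN^{-2}$.

*Step 1: the tube.* Use the coordinates $y_1:=x_1$ and $y_i:=x_i-\delta x_{i-1}$ for $i\ge2$. This linear map preserves volume and changes lengths by a factor of at most 2. So (3) remains valid for the transformed fields.

The torus becomes $\mathbb R^n$ modulo the lattice generated by $e_i-\delta e_{i+1}$, $i<n$, and $e_n$. Modulo this lattice, $\delta e_i\equiv M^{i-1}\delta e_1$. The torus is therefore tiled by one cyclic row of cubes

$$Q_j:=j\delta e_1+[0,\delta]^n,\qquad j\in\mathbb Z_{M^n}.$$

The indices of touching cubes differ by at most $L:=2M^{n-1}$. Note that $L^2=4N\delta$.

Let the *wall* be the set where some $y_i$, $i\ge2$, is within $1/N$ of $\delta\mathbb Z$. Let $Q_j^-$ and $Q_j^+$ be the translates by $j\delta e_1$ of

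$$[0,\delta]\times[2/N,\delta-2/N]^{n-1}\quad\text{and}\quad[0,\delta]\times[-1/N,\delta+1/N]^{n-1}.$$

*Step 2: the flux.* For $w$ from Section 4, we have $w=e_1+\operatorname{div}A$, with the smooth periodic antisymmetric matrix $A_{il}:=\Delta^{-1}(\partial_lw_i-\partial_iw_l)$. Choose a smooth $\delta$-periodic cutoff $\eta(y_2,\dots,y_n)$ which vanishes on the wall, equals 1 on every $Q_j^-$, and satisfies $|\nabla\eta|\le CN$. Define

$$U(y):=B\Big(e_1+N^{-1}\operatorname{div}\big(\eta(y)A(Ny)\big)\Big).$$

This field is divergence-free and $\delta\mathbb Z^n$-periodic, and $|U|\le CB$. It equals $Be_1$ on the wall and $Bw(Ny)$ on each $Q_j^-$.

*Step 3: the response within a cube.* Fix $h$, let $u$ solve (4), and put $E:=N^{-2}\|h\|^2$. We must show that $\|u\|^2\le CE$. Linearising (3) gives a field $\xi_0$ with

$$\operatorname{div}(uU)=\operatorname{div}\xi_0,\qquad \|\nabla u\|^2+\|\xi_0\|^2\le CN^2E. \tag{18}$$

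Apply Lemma 4 to $p_{\epsilon h}$ on $Q_j^-$, divide by $\epsilon^2$, and let $\epsilon\to0$. If $u_j$ is the mean of $u$ on $Q_j^-$, we obtain $\sum_j\int_{Q_j^-}(u-u_j)^2\le CE$.

Each grid cube of side $1/N$ in $Q_j^+$ lies, together with a grid cube of $Q_j^-$, in a cube of side $4/N$ within $Q_j^+$. These larger cubes have bounded overlap. The Poincaré inequality on them extends the estimate to

$$\sum_j\int_{Q_j^+}(u-u_j)^2\le CE. \tag{19}$$

*Step 4: the response along the tube.* Let $a_j:=u_j-\delta^n\sum_lu_l$ and $H:=\delta^n\sum_ja_j^2$. Since $\sum_ja_j=0$, there is a cyclic sequence with $\Phi_{j+1}-\Phi_j=\delta a_j$.

Let $\vartheta(b)$ be the mean of $1_{[0,\delta]}$ over $[b-1/N,b+1/N]$. Let $\pi_j$ and $\kappa_j$ be the translates by $j\delta e_1$ of

$$\big(1-|y_1|/\delta\big)_+\prod_{i\ge2}\vartheta(y_i)\quad\text{and}\quad1_{[0,\delta)}(y_1)\prod_{i\ge2}\vartheta(y_i).$$

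Both families are partitions of unity on the torus. The Lipschitz function $\varphi:=\sum_j\Phi_j\pi_j$ satisfies $\partial_1\varphi=\sum_ja_j\kappa_j$. Hence $\|\partial_1\varphi\|^2\le H$.

For $i\ge2$, the derivative $\partial_i\varphi$ vanishes off the wall. On $Q_j$,

$$|\partial_i\varphi|=\Big|\sum_l(\Phi_l-\Phi_j)\partial_i\pi_l\Big|\le CN\delta\sum_{|l|\le L}|a_{j+l}|.$$

The wall occupies a fraction at most $C/(N\delta)$ of each $Q_j$. Therefore

$$\|\nabla\varphi\|^2\le H+CN\delta L^2H\le C(N\delta)^2H. \tag{20}$$

Since $U=Be_1$ on the wall, $U^{\rm T}\nabla\varphi=U_1\sum_ja_j\kappa_j$ almost everywhere. Also $\int\kappa_jU_1=B\delta^n$, because $U_1-B$ has zero mean on $Q_j$ and vanishes wherever $\kappa_j\ne1_{Q_j}$. Using (19), we find

$$\frac1B\int u\,U^{\rm T}\nabla\varphi=H+\frac1B\sum_ja_j\int\kappa_j(u-u_j)U_1\ge H-C\sqrt{EH}.$$

By (18) and (20), the left-hand side is at most

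$$B^{-1}\|\xi_0\|\|\nabla\varphi\|\le CB^{-1}N^2\delta\sqrt{EH}=C\sqrt{EH}.$$

Thus $H\le CE$. Since $u$ has zero mean, (19) now gives $\|u\|^2\le CE$. $\blacksquare$

By Theorem 1, these fluxes satisfy

$$\frac{\Gamma(U)}{\Gamma_0(U)}\ge\frac{cB^{1/(4n-3)}}{\ln B}.$$

Linear response therefore underestimates their sensitivity to the noise by a power of the speed.

The entropy production rate $\sigma=2\int U^{\rm T}D^{-1}U$ is comparable to $\|U\|^2$. For $n=3$, the bound (17) and Theorem 4 show that the least intrinsic correlation time under a large entropy production budget $\sigma$ lies between $c\sigma^{-11/19}$ and $C\sigma^{-5/9}$. The lower bound of [3] is of order $\sigma^{-1}$.

## 7. Conclusion

For smooth elliptic systems on a torus of dimension $n\ge3$, we have determined how far a steady flux of speed $B$ can improve the flux-independent entropy bound of [1]. Up to logarithms, the least entropy gain is $1/B$ and the least small-signal gain is $B^{-1-1/(4n-3)}$. We have not determined the exact logarithmic factors or the sharp exponents under an entropy production constraint. The results are proved for periodic systems only. On $\mathbb R^n$, the tails of the nominal PDF would need a separate analysis.
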